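# Black-box Global Optimization with Implicit Natural Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution strategies are valued for their behaviour on ill-conditioned, non-smooth and multimodal functions, but their convergence rates are understood mainly for unimodal ones. This paper proves that the implicit natural gradient optimizer (INGO) of Lyu and Tsang, with its update unchanged, finds the global minimum of every function of negative type that satisfies a doubling condition. From a sufficiently wide initial Gaussian, the number of queries is polynomial in the dimension $d$, the doubling constant and $\log(1/\epsilon)$. It does not depend on conditioning. The class contains convex quadratics, $\ell_p$-ellipsoids with $0<p\le2$, the Rastrigin and Griewank functions, and nowhere differentiable functions with dense local minima. On these examples and their affine images, the dependence on $d$ is $\tilde O(d^2)$. On the separable ones, the diagonal version needs only $\tilde O(d)$. We also locate the critical batch size at the published step size. Finally, we prove that in the diagonal case the implicit update converges linearly on every $\ell_1$-ellipsoid, whereas the explicit update can stop at a wrong point.

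## 1 Introduction

In black-box optimization, a function $f:\mathbb R^d\to\mathbb R$ must be minimized from its values alone. Evolution strategies (ES) do this by sampling from a Gaussian and adapting its mean and covariance. Well-known examples are CMA-ES [3], natural evolution strategies [2] and information-geometric optimization (IGO) [4].

Lyu and Tsang [1] proposed an especially simple method of this kind. Their INGO standardizes a batch of function values and takes a natural gradient step in the natural parameters, with one step size for both mean and covariance. In their experiments it reaches high precision on ill-conditioned, non-smooth and non-convex problems. Their $O(d^2\log T/T)$ rate does not explain this. It assumes convexity, and it requires positive definite updates of the inverse covariance, whereas the updates of INGO are in general indefinite.

One line of theory studies covariance adaptation on convex quadratics [5, 6, 7]. Markov chain methods give linear convergence of CMA-ES, but they require scaling-invariant objectives. Gissler [8] discusses this restriction and proves local convergence of a step-size adaptive ES near a nondegenerate minimum. Specially designed Gaussian methods handle convex [14] and star-convex [13] functions. None of these global results allows spurious local minima.

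Another line addresses multimodal functions. Fornasier et al. [9] prove global convergence for consensus-based methods related to ES, and leave sharper dependence on the dimension open. Schönenberger and Beyer [10] use an approximate model to predict the population size needed on the Rastrigin function. Müller and Glasmachers [11] use Fourier analysis to show that Gaussian smoothing can make such functions convex. Graduated optimization [12] follows a prescribed smoothing schedule and assumes that the smoothed functions have nested strongly convex basins. We know of no proof that a covariance-adapting ES solves even the Rastrigin function with polynomially many queries.

Our starting point is that five of the six continuous test functions in [1] are of *negative type*: all their Fourier components are in phase at the minimizer. Two choices made in INGO suit this structure. Standardized weights are nearly linear in $f$, so frequencies can be treated one at a time. The shared step size makes the mean move slowly, so it stays within a fraction of a standard deviation of the minimizer. Every frequency that the Gaussian can resolve then pulls the mean in the right direction. The contributions are as follows.

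- We prove that INGO converges geometrically to the global minimum on functions of negative type with doubling growth (Theorem 3). The analysis treats finite batches and the bias caused by standardization. It needs no convexity or differentiability, and it tolerates small arbitrary perturbations of $f$.
- We obtain dimension factors $d^3$ in general, $d^2$ for the standard benchmarks, and $d$ for the diagonal method on separable functions (Corollary 1). At the step size $1/d$ of [1], the critical batch size is $\sqrt d$ up to logarithms (Theorem 4).
- For diagonal covariances, we prove that the implicit and explicit updates behave differently on the $\ell_1$-ellipsoid (Theorem 5). Such a gap was observed with full matrices in [1].

## 2 Notation and Symbols

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean and Frobenius inner products. For a random variable, $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. The sets $\mathcal S^+$ and $\mathcal S^{++}$ contain the positive semi-definite and positive definite matrices. The vector $z$ is standard Gaussian. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides powers of $\log(dL/\delta)$ and $\log\log(1/\epsilon)$, where $L$ is defined below and $\delta$ is the failure probability.

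## 3 Functions of Negative Type

### 3.1 Spectral Representation

Write $f(x)=f^*+\phi(x-x^*)$, where $f^*$ and $x^*$ are unknown. A continuous function $\phi\ge0$ is of *negative type* if there is a map $\Theta$ from $\mathbb R^d$ into a Hilbert space with $\phi(x-x')=\|\Theta(x)-\Theta(x')\|^2$.

**Theorem 1** (Schoenberg, Lévy–Khintchine [15, 16]). *A function $\phi$ is of negative type if and only if*
$$\phi(u)=\tfrac12u^\top Qu+\int\big(1-\cos\langle\omega,u\rangle\big)\,\nu(d\omega)\tag{1}$$
*for some $Q\in\mathcal S^+$ and some measure $\nu\ge0$ with $\int\min(1,\|\omega\|_2^2)\,d\nu<\infty$.*

We use only the form (1), and we assume $\phi\not\equiv0$. The point $x^*$ is a global minimizer of $f$.

Some growth condition is necessary, because a function of negative type can be constant outside an arbitrarily small ball. For $\lambda>1$, call $\phi$ *$\lambda$-doubling* if
$$\phi(\lambda u)\ge2\phi(u)\quad\text{for all }u.$$
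This is a form of the weak lower scaling condition used for Lévy processes [17]. It does not require $\phi$ to increase along rays.

### 3.2 Gaussian Relaxation

For $\Sigma\in\mathcal S^{++}$, put $\tilde Q=\Sigma^{1/2}Q\Sigma^{1/2}$, $\xi=\Sigma^{1/2}\omega$ and $s=\|\xi\|_2^2/2$. Define
$$G=\tilde Q+\int\xi\xi^\top e^{-s}\,d\nu,\qquad \bar G=\tilde Q+\int\xi\xi^\top\,\frac{1-e^{-s}}{s}\,d\nu .$$
The matrix $G$ is the Hessian of the smoothed objective at $x^*$, in whitened coordinates. The matrix $\bar G\succeq G$ also counts the high frequencies, which the algorithm experiences as noise. The relaxed objective at $x^*$ is
$$V(\Sigma):=\mathbb E\,\phi(\Sigma^{1/2}z)=\tfrac12\operatorname{tr}\tilde Q+\int(1-e^{-s})\,d\nu=\tfrac12\operatorname{tr}\bar G .$$
Since $s$ is linear in $\Sigma$, the function $V$ is concave. Its tangent inequality is
$$V\big(\Sigma^{1/2}(I+D)\Sigma^{1/2}\big)\le V(\Sigma)+\tfrac12\langle G,D\rangle\qquad\text{for } I+D\in\mathcal S^{++}.\tag{2}$$

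For $1\le K\le L$, call $\phi$ *$(K,L)$-regular* if, for every $\Sigma\in\mathcal S^{++}$,
$$\|\bar G\|_F\le K\|G\|_F,\qquad \operatorname{tr}\bar G\le L\|G\|_F .\tag{3}$$

**Theorem 2.** *Let $\phi$ be of negative type.*

*(a) If $\phi$ is $\lambda$-doubling, it is $(K,L)$-regular with $K=L=\lambda^2\sqrt d$.*

*(b) The function $\phi$ is $(K,K\sqrt d)$-regular if it is a finite sum of functions of negative type, each of one of the following kinds:*

- *(i) a function $\varphi(\langle a,u\rangle)$, where $\varphi$ is of negative type on $\mathbb R$ and $\sqrt K$-doubling;*
- *(ii) a function that is positively homogeneous of degree $p\ge2/K$;*
- *(iii) a function (1) with $\int\omega\omega^\top d\nu\preceq(K-1)Q$.*

**Remark:** An invertible linear change of variables leaves $K$ and $L$ unchanged. These constants measure ruggedness and are unaffected by conditioning. The number of terms in (b) is arbitrary.

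## 4 Update Rule for Gaussian Sampling

To treat full and diagonal covariances together, partition the coordinates into blocks of size at most $k$. Let $\mathcal B(\cdot)$ set all matrix entries outside the diagonal blocks to zero. A single block ($k=d$) gives INGO, and $k=1$ gives its diagonal version Fast-INGO [1]. The algorithm queries a measurable function $F$, which may differ slightly from $f$.

**Algorithm 1 (INGO [1]).** The input is a batch size $N$, a step size $\beta$, a mean $\mu_1$ and a block-diagonal $\Sigma_1\in\mathcal S^{++}$. For $t=1,2,\dots$:

1. Draw independent $z_1,\dots,z_N\sim\mathcal N(0,I)$ and query $F_i=F(\mu_t+\Sigma_t^{1/2}z_i)$.
2. Let $\hat\mu=\frac1N\sum_iF_i$ and $\hat\sigma^2=\frac1N\sum_i(F_i-\hat\mu)^2$. Put $w_i=(F_i-\hat\mu)/\hat\sigma$, or $w_i=0$ if $\hat\sigma=0$.
3. Compute $\hat v=\frac1N\sum_iw_iz_i$ and $\hat H=\mathcal B\big(\frac1N\sum_iw_iz_iz_i^\top\big)$.
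4. Abort if $I+\beta\hat H\notin\mathcal S^{++}$. Otherwise set
$$\Sigma_{t+1}^{-1}=\Sigma_t^{-1/2}(I+\beta\hat H)\Sigma_t^{-1/2},\qquad \mu_{t+1}=\mu_t-\beta\,\Sigma_{t+1}\Sigma_t^{-1/2}\hat v .$$

Let $y_t=\Sigma_t^{-1/2}(\mu_t-x^*)$. For a vector $y$ and a block $b$, let $y_b$ be $y$ with the coordinates outside $b$ set to zero. Expanding the square gives
$$\|y_{t+1,b}\|_2^2=\|y_{t,b}\|_2^2+\beta\big(y_{t,b}^\top\hat Hy_{t,b}-2y_{t,b}^\top\hat v\big)+\beta^2\,\hat v_b^\top(I+\beta\hat H)^{-1}\hat v_b .\tag{4}$$

**Remark:** The distance $\|y_t\|_2$ is the potential used in [1]. Lattimore and György [14] keep it bounded by a stopping argument, and we follow that plan. Both papers control its drift by convexity. Here the drift is controlled by the phases in (1).

## 5 Convergence Rate

**General Case:** Let $\Delta=\mathbb Ef(\mu_1+\Sigma_1^{1/2}z)-f^*$ be the initial expected gap.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\phi$ be of negative type and $(K,L)$-regular. If there are several blocks, assume that $\phi$ is a sum of functions of single blocks. Let $\delta\in(0,1)$, $S=\beta T$ and $\ell\ge\log(2dNT/\delta)$. Suppose that*
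$$\beta\le\min\{10^{-4},K^2/k\},\qquad S\ge KL,\qquad N\ge C_0K^2S\ell^5,\qquad \max_b\|y_{1,b}\|_2^2\le\frac1{64\ell},$$
*and that*
$$|F-f|\le\eta\,(f-f^*)\quad\text{everywhere, with}\quad\eta\le\frac1{C_0LS\ell}.$$
*Then, with probability at least $1-\delta$, Algorithm 1 completes $T$ iterations and*
$$f(\mu_{t+1})-f^*\le\frac{6\Delta}{\delta}\exp\Big(-\frac{\beta t}{18KL}\Big)\qquad\text{for all }t\le T .$$

**Remark:** The condition on $y_1$ asks for a wide initial Gaussian, and the initial mean may be anywhere. If $\|\mu_1-x^*\|_2\le R$, one can take $\Sigma_1=64\ell R^2I$. By (1), $\phi(nu)\le n^2\phi(u)$ for integers $n$, so $\Delta\le C\ell d\max_{\|u\|_2\le R}\phi(u)$. The wide start therefore costs only logarithmic factors.

**Corollary 1.** *Let $\epsilon,\delta\in(0,\frac14)$ and $\beta=\min\{10^{-4},K^2/k\}$. With suitable $N$ and $T$, and with $y_1$ and $\eta$ as in Theorem 3, Algorithm 1 reaches error $\epsilon\Delta$ with probability $1-\delta$ after*
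$$\tilde O\big((k+K^2)K^2L^2\log^2(1/\epsilon)\big)$$
*queries. If $\Sigma_t$ is multiplied by $4$ after every $\lceil54KL/\beta\rceil$ iterations, then $\log^2(1/\epsilon)$ improves to $\log(1/\epsilon)$. The leading factor has the following order.*

| Objective | Method | Factor |
|---|---|---|
| Any $\lambda$-doubling function of negative type | INGO | $\lambda^{12}d^3$ |
| A sum as in Theorem 2(b) | INGO | $K^4d^2+K^6d$ |
| A separable sum as in Theorem 2(b) | Fast-INGO | $K^6d$ |

**Batch Size:** In the second row with $K$ fixed, Theorem 3 allows the step size $\beta=1/d$ of [1] for large $d$, with $N=\tilde O(\sqrt d\log(1/\epsilon))$. The factor $\sqrt d$ is needed on every objective.

**Theorem 4.** *Consider a single block, with $\beta\le1/d$ and $2\le N\le d/16$. There are i.i.d. integrable random variables $\chi_t$, which do not depend on $F$, such that*
$$\mathbb E\chi_t\ge\frac{\beta^2d^2}{80N}-\beta\sqrt{2d}\ge-\frac{40N}{d},$$
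*and every completed iteration with $\hat\sigma>0$ satisfies $\log\det\Sigma_{t+1}\ge\log\det\Sigma_t+\chi_t$.*

**Remark:** If $\beta=1/d$ and $N\le\sqrt d/250$, then $\mathbb E\chi_t>0$. A run that neither aborts nor meets a constant batch then has $\det\Sigma_t\to\infty$ almost surely. So the logarithmic batch size of [1] cannot be kept in high dimension. Throughout the range of Theorem 4, halving $(\det\Sigma_t)^{1/d}$ takes $\Omega(d^2)$ queries in the long run. This matches the second row of the table, although it is a lower bound for INGO only.

**Implicit and Explicit Updates:** The explicit natural gradient (IGO) update with the same weights is
$$\Sigma_{t+1}=\Sigma_t^{1/2}(I-\beta\hat H)\Sigma_t^{1/2},\qquad\mu_{t+1}=\mu_t-\beta\,\Sigma_t^{1/2}\hat v .$$
It agrees with Algorithm 1 to first order in $\beta$. We compare the two for $k=1$ and $N=2$, writing $\Sigma_t=\operatorname{diag}(\sigma_{t,j}^2)$. To keep the variances positive over an infinite horizon, both methods leave coordinate $j$ unchanged whenever $|z_{1j}|+|z_{2j}|>\sqrt2\beta^{-1/4}$.

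**Theorem 5.** *Let $F(x)=f(x)=\sum_j\alpha_j|x_j|$ with all $\alpha_j>0$. Let $\beta\le c_0/\sqrt d$ for a small absolute constant $c_0$.*

*(a) For all weights and every initialization, the implicit update satisfies*
$$\mathbb Ef(\mu_{t+1})\le C\Big(1-\frac{\beta^2}{16}\Big)^t\sum_j\alpha_j\sigma_{1,j}\Big(1+\frac{|\mu_{1,j}|}{\sigma_{1,j}}\Big)^{3/2}.$$

*(b) The explicit update satisfies $\mathbb E\sum_t|\mu_{t+1,j}-\mu_{t,j}|\le32\sigma_{1,j}/\beta$, so $\mu_t$ converges almost surely. If $d\ge2$ and $\alpha_1\to\infty$ with everything else fixed, the probability that the limit is the minimizer tends to zero.*

**Remark:** Consider a coordinate that has little effect on the comparison. Under the explicit update its variance is nearly a positive martingale, so sampling noise drives the variance to zero. Under the implicit update this happens to the inverse variance, so the coordinate widens until it matters again.

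## 6 Test Problems

The following functions satisfy Theorem 2(b), also after any invertible affine change of variables. For the $\ell_p$-ellipsoids, we use that $|t|^p$ is a positive multiple of $\int_0^\infty(1-\cos\omega t)\,\omega^{-1-p}d\omega$ when $0<p<2$.

| Name | Function | Kind | $K$ |
|---|---|---|---|
| Ellipsoid, Discus | $\sum_j\alpha_jx_j^2$ | (ii) | $1$ |
| $\ell_1$-Ellipsoid | $\sum_j\alpha_j\lvert x_j\rvert$ | (ii) | $2$ |
| $\ell_{1/2}$-Ellipsoid | $\sum_j\alpha_j\lvert x_j\rvert^{1/2}$ | (ii) | $4$ |
| Rastrigin, Rastrigin10 | $\sum_j\big[(\alpha_jx_j)^2+10(1-\cos2\pi\alpha_jx_j)\big]$ | (iii) | $1+20\pi^2$ |
| Griewank | $\frac1{4000}\sum_jx_j^2+1-\prod_j\cos(x_j/\sqrt j)$ | (iii) | $2001$ |
| Weierstrass–Mandelbrot | $\sum_j\sum_{n\in\mathbb Z}2^{-n/2}(1-\cos2^nx_j)$ | (i) | $16$ |

For the Griewank function, $\nu$ is uniform on the vectors $(\pm1/\sqrt j)_j$. Each coordinate term of the last function is nowhere differentiable [18], hence monotone on no interval. Its local minima are therefore dense.

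Every row except Griewank is separable. For these functions, Fast-INGO needs a number of queries that is nearly linear in $d$.

## 7 Conclusions

We proved that INGO is a polynomial-query global optimizer on an affine-invariant class of non-smooth and multimodal functions. We also located its critical batch size and separated the implicit and explicit updates in the diagonal case.

The results have limits. Functions of negative type are symmetric about their minimizer. In the setting of Theorem 2(b), we tolerate asymmetry only of relative size about $1/d$, so the Levy function of [1] is not covered. The constants are far from practical. A version of Theorem 5 for full matrices remains open.

## A Proof of Theorem 2

We will often use the following fact. If $-D\preceq X\preceq D$, then $\|X\|_F\le\|D\|_F$, because $\langle D-X,D+X\rangle\ge0$. For $0<\rho\le1$, put
$$D_\rho=\tilde Q+\int\xi\xi^\top e^{-\rho s}\,d\nu .$$
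Then $D_1=G$ and $\int_0^1D_\rho\,d\rho=\bar G$. Since $D_\rho$ decreases in $\rho$, also $\rho D_\rho\preceq\bar G$.

(a) Doubling and (2) give
$$2V(\Sigma)\le V(\lambda^2\Sigma)\le V(\Sigma)+\tfrac12(\lambda^2-1)\operatorname{tr}G .$$
Hence
$$\|\bar G\|_F\le\operatorname{tr}\bar G\le\lambda^2\operatorname{tr}G\le\lambda^2\sqrt d\,\|G\|_F .\tag{5}$$

(b) It suffices to prove $\bar G\preceq KG$ for each kind, because this inequality is preserved by sums and implies (3).

In case (i), $G$ and $\bar G$ are multiples of the same rank-one matrix, so the middle inequality of (5) gives the claim.

In case (ii), note that $D_\rho$ is the Hessian at $0$ of $y\mapsto\mathbb E\phi(\Sigma^{1/2}(y+\sqrt\rho z))$. Homogeneity gives $D_\rho=\rho^{p/2-1}G$, so $\bar G=\frac2pG$.

In case (iii), $\bar G\preceq\tilde Q+\int\xi\xi^\top d\nu\preceq K\tilde Q\preceq KG$. ∎

## B Proof of Theorem 3

Put $r=1/(4\sqrt\ell)$ and $\tau=e^{-4\ell}$. Call a state $(\mu,\Sigma)$ *centered* if $\|y_b\|_2\le r$ for every block.

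Restrictions of $\phi$ to blocks are of negative type. We may therefore take $Q$ block-diagonal and $\nu$ carried by vectors supported in single blocks. This choice does not affect $G$ or $\bar G$, which are determined by $\phi$ through the Hessians $D_\rho$.

Let $g(z)=\phi(\Sigma^{1/2}(y+z))$ and $a=\langle\xi,y\rangle$. In a centered state, $a^2\le2r^2s$. Integrating (1) against the Gaussian and differentiating in $y$ gives
$$\mathbb Eg=\tfrac12\operatorname{tr}\tilde Q+\tfrac12y^\top\tilde Qy+\int(1-e^{-s}\cos a)\,d\nu,$$
$$v:=\mathbb E[zg]=\tilde Qy+\int\xi\,e^{-s}\sin a\,d\nu,$$
$$H:=\mathbb E[(zz^\top-I)g]=\tilde Q+\int\xi\xi^\top e^{-s}\cos a\,d\nu .$$

**Lemma 1.** *In a centered state, $f(\mu)-f^*\le3V$ and $V\le\mathbb Eg\le2V$. Moreover, for every block $b$,*
$$\|H\|_F\le\|G\|_F,\qquad\|v\|_2\le\|G\|_F,\qquad\|v_b\|_2^2\le\|G\|_F\;y_b^\top Gy_b,$$
$$\langle G,H\rangle\ge\big(\tfrac12-\tfrac32\tau K\big)\|G\|_F^2,$$
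$$y_b^\top Hy_b-2y_b^\top v\le-\tfrac12y_b^\top Gy_b+\tfrac72\tau Kr^2\|G\|_F .$$

*Proof.* The first two claims follow from $y^\top\tilde Qy\le\operatorname{tr}\tilde Q$ and the inequalities
$$1-\cos a\le\min(2,s)\le3(1-e^{-s}),\qquad 0\le e^{-s}(1-\cos a)\le se^{-s}\le1-e^{-s}.$$

Next, $-G\preceq H\preceq G$. Since $|\sin a|\le|a|$, we also have $v=G'y$ for a block-diagonal $G'$ with $-G\preceq G'\preceq G$. Thus $\|v_b\|_2^2\le\|G_b\|_2\,y_b^\top Gy_b$, where $G_b$ is the diagonal block of $G$. The three norm bounds follow.

For the last two claims, split the frequencies at $s=8\ell$.

- If $s\le8\ell$, then $|a|\le1$. Hence $\cos a\ge\frac12$ and $a^2\cos a-2a\sin a\le-\frac12a^2$.
- If $s>8\ell$, then $e^{-s}\le\tau(1-e^{-s})/s$, because $e^s-1\ge se^{s/2}$. Here we use $\cos a\ge\frac12-\frac32$ and $a^2\cos a-2a\sin a\le-\frac12a^2+\frac72a^2$.

Integration gives
$$H\succeq\tfrac12G-\tfrac32\tau\bar G,\qquad y_b^\top Hy_b-2y_b^\top v\le-\tfrac12y_b^\top Gy_b+\tfrac72\tau\,y_b^\top\bar Gy_b .$$
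Now apply (3). ∎

**Lemma 2.** *In a centered state, $\|g-\mathbb Eg\|_{L^q}\le\sqrt2\,q\,\|\bar G\|_F$ for every $q\ge2$.*

*Proof.* By truncating $\nu$ and using Fatou's lemma, we may assume that $\nu$ has bounded support. Then $g$ is smooth with bounded Hessian.

Let $W_t$ be a standard Brownian motion and $u(t,x)=\mathbb Eg(x+\sqrt{1-t}\,z)$. By Itô's formula,
$$g(W_1)-\mathbb Eg=\int_0^1\langle\nabla u(t,W_t),dW_t\rangle,\qquad\nabla u(t,W_t)=v+\int_0^t\nabla^2u(t',W_{t'})\,dW_{t'} .$$
By (1), $-D_{1-t}\preceq\nabla^2u(t,x)\preceq D_{1-t}$ at every $x$.

For a vector martingale with $dM=A\,dW$, Itô's formula and Hölder's inequality give the standard bound
$$\big\|\,\|M_t\|_2\big\|_{L^q}^2\le\|M_0\|_2^2+q\int_0^t\big\|\,\|A_{t'}\|_F\big\|_{L^q}^2\,dt' .$$
Applying it twice yields
$$\|g-\mathbb Eg\|_{L^q}^2\le q\|v\|_2^2+q^2\int_0^1\rho\,\|D_\rho\|_F^2\,d\rho .$$
The integral is at most $\int_0^1\langle\bar G,D_\rho\rangle\,d\rho=\|\bar G\|_F^2$. Finally, $\|v\|_2\le\|\bar G\|_F$ by Lemma 1. ∎

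The next lemma controls the effect of standardization. For a function $p$ of $z$, write $\hat p=\frac1N\sum_iw_ip(z_i)$.

**Lemma 3.** *Let $X=X(z)$ have mean $0$, variance $1$ and $\|X\|_{L^q}\le18Kq$ for $q\ge2$. Let $w_i$ be the standardized values of $X_i=X(z_i)$. Suppose $\ell\ge\log(2dN)$ and $N\ge CK^2\ell^3$, with $C$ large enough. Let $\mathcal P$ be a set of at most $4d^2$ polynomials of degree at most $2$, each with mean $0$ and $L^2$ norm at most $1$.*

*Then there are an event $\mathcal E$ of probability at least $1-e^{-16\ell}$ and a random number $\kappa$ such that, on $\mathcal E$ and for all $p\in\mathcal P$,*
$$|\kappa-1|\le\frac{CK\ell^{3/2}}{\sqrt N}\le\frac12,\qquad|\hat p-\kappa\,\mathbb E[Xp]|\le\frac{C\ell^{3/2}}{\sqrt N}.$$
*Furthermore, $\big|\mathbb E[\hat p\mathbf 1_{\mathcal E}]-\mathbb E[Xp]\big|\le CK^2\ell^3/N$.*

*Proof.* Take $B=CK\ell$. Markov's inequality and the tails of Gaussian quadratic forms give $\mathbb P(|X|>B)\le e^{-20\ell}$ and $\mathbb P(|p|>C\ell)\le e^{-20\ell}$.

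Truncate $X$, $X^2-1$, $p$ and $Xp$ at these thresholds. Their means change by at most $CK^2e^{-10\ell}\le C/N$. Up to constants, the truncated variables are bounded by $B,B^2,\ell,B\ell$, and their variances are bounded by $1,B^2,1,\ell^2$.

Put $m=\frac1N\sum_iX_i$, $n=\frac1N\sum_i(X_i^2-1)$ and $\theta=C\sqrt{\ell/N}$. The hypothesis on $N$ makes $B\theta$ small. Bernstein's inequality and a union bound give an event $\mathcal E$ of the stated probability on which $\max_i|X_i|\le B$ and
$$|m|\le\theta,\qquad|n|\le B\theta,\qquad\Big|\frac1N\sum_ip(z_i)\Big|\le\theta,\qquad\Big|\frac1N\sum_iX_ip(z_i)-\mathbb E[Xp]\Big|\le\ell\theta .$$
Since $w_i=\kappa(X_i-m)$ with $\kappa=(1+n-m^2)^{-1/2}$, the first two bounds follow.

For the bias, define $R$ by
$$w_1=X_1-m-\tfrac12X_1n+R .$$
On $\mathcal E$, Taylor expansion gives $|R|\le C(1+|X_1|)B^2\theta^2$. Since $|w_1|\le\sqrt N$ always, we have $\|R\|_{L^4}\le\sqrt N+CK^3\le CN^{3/2}$. Hence $\|R\mathbf 1_{\mathcal E^c}\|_{L^2}\le C/N$.

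Moreover, $\mathbb E[m\mid z_1]=X_1/N$ and $\mathbb E[X_1n\mid z_1]=(X_1^3-X_1)/N$. Splitting at $|X|=B$ gives $\|X^3\|_{L^2}\le CB^2$. Therefore
$$\big\|\mathbb E[w_1\mid z_1]-X_1\big\|_{L^2}\le CK^2\ell^3/N .$$
By symmetry, $\mathbb E\hat p=\mathbb E[w_1p(z_1)]$. Also $\hat p^2\le\frac1N\sum_ip(z_i)^2$, so $|\mathbb E[\hat p\mathbf 1_{\mathcal E^c}]|\le e^{-8\ell}$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 3.* In Steps 1 to 3, we condition on the past and assume that the current state is centered. The symbol $\gamma$ denotes a constant that tends to $0$ as $C_0\to\infty$. Since $KS\le N/C_0\le e^\ell/C_0$, we have $\tau KS\le\gamma$. Lemma 1 then gives $\langle G,H\rangle\ge\frac14\|G\|_F^2$.

**Step 1: the estimators.** We have $\langle G,H\rangle=\mathbb E[g\,(z^\top Gz-\operatorname{tr}G)]$, and the second factor has $L^2$ norm $\sqrt2\|G\|_F$. So the standard deviation of $g$ is at least $\|G\|_F/6$.

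By Lemmas 1 and 2 and (3), the perturbation $F-f$ at a sample point has $L^q$ norm at most $\eta\|g\|_{L^q}\le2q\eta L\|G\|_F$. Hence the standard deviation $\sigma$ of $F_1$ satisfies
$$\|G\|_F/12\le\sigma\le3K\|G\|_F .\tag{6}$$
Lemma 3 applies to $X=(F_1-\mathbb EF_1)/\sigma$. For each polynomial $p$ allowed there, $|\mathbb E[Xp]-\mathbb E[gp]/\sigma|\le C\eta L$.

Work in an orthonormal basis that respects the blocks and diagonalizes $G$. Let $\mathcal P$ consist of the following polynomials, normalized:

- the coordinates of $z$ and the entries of $zz^\top-I$;
- the polynomial $z^\top Gz-\operatorname{tr}G$;
- for each block, $p_b=(y_b^\top z)^2-\|y_b\|_2^2-2y_b^\top z$, whose $L^2$ norm is at most $3r$.

Set $\epsilon_1=C(\ell^{3/2}/\sqrt N+\eta L)$ and $\epsilon_2=C(K^2\ell^3/N+\eta L)$. The hypotheses, together with $S\ge K^2$, give
$$K^2S\epsilon_1^2\le\gamma/\ell^2,\qquad S\epsilon_2\le\gamma/\ell .\tag{7}$$
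Recall that $\sum_iw_i=0$. On $\mathcal E$, we therefore have
$$\hat v=\kappa v/\sigma+e,\qquad\hat H=\kappa H/\sigma+E,\qquad|e_j|\le\epsilon_1,\quad|E_{ij}|\le\epsilon_1,\tag{8}$$
where $E$ is block-diagonal. Since $\beta k\le K^2$, it follows that $\beta\|\hat H\|_2\le24\beta+K^2\epsilon_1\le\frac12$. In particular, the algorithm does not abort on $\mathcal E$.

**Step 2: the covariance.** Let $V_+$ be the next value of $V$, and put $\Gamma=\|G\|_F^2/\sigma$. For $x\ge-\frac12$ we have $(1+x)^{-1}\le1-x+2x^2$. So (2) gives, on $\mathcal E$,
$$V_+\le V-\tfrac\beta2\langle G,\hat H\rangle+\beta^2\|G^{1/2}\hat H\|_F^2 .$$
By (6) and (8), and because $G$ is diagonal,
$$\|G^{1/2}\hat H\|_F^2\le8\|G\|_F^3/\sigma^2+2k\epsilon_1^2\operatorname{tr}G\le\big(96+6k\epsilon_1^2KL\big)\Gamma .$$
The bias bound of Lemma 3 gives
$$\mathbb E[\langle G,\hat H\rangle\mathbf 1_{\mathcal E}]\ge\tfrac14\Gamma-\epsilon_2\|G\|_F\ge\big(\tfrac14-3K\epsilon_2\big)\Gamma .$$
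By (7), both $K\epsilon_2$ and $\beta k\epsilon_1^2KL$ are at most $\gamma$. By (3) and (6), $\Gamma\ge2V/(3KL)$. Since $\beta\le10^{-4}$, we conclude that
$$\mathbb E[V_+\mathbf 1_{\mathcal E}]\le V-\frac{\beta\Gamma}{12}\le\Big(1-\frac{\beta}{18KL}\Big)V .\tag{9}$$

**Step 3: the mean.** The first-order term in (4) is $\beta\hat p_b$. Let $\bar p_b=(y_b^\top Hy_b-2y_b^\top v)/\sigma$. Lemma 1, (6) and (8) give, on $\mathcal E$,
$$\bar p_b\le-\frac{y_b^\top Gy_b}{2\sigma}+42\tau Kr^2,\qquad\hat v_b^\top(I+\beta\hat H)^{-1}\hat v_b\le2\|\hat v_b\|_2^2\le\frac{192\,y_b^\top Gy_b}{\sigma}+4k\epsilon_1^2 .$$
Put $Z_b=(\hat p_b-\bar p_b)\mathbf 1_{\mathcal E}$. Since $192\beta\le\frac12$, on $\mathcal E$ the quantity $\|y_b\|_2^2$ increases by at most
$$\beta Z_b+42\beta\tau Kr^2+4\beta K^2\epsilon_1^2 .\tag{10}$$
We have $|\bar p_b|\le Cr$ by the Cauchy–Schwarz inequality. Lemma 3 then gives $|Z_b|\le CrK\epsilon_1$ and $|\mathbb EZ_b|\le Cr\epsilon_2$.

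**Step 4: the whole run.** Let $\mathcal A_t$ be the event that states $1,\dots,t$ are centered and that $\mathcal E$ occurred in iterations $1,\dots,t-1$. Let $Z_{t,b}$ be the variable $Z_b$ of iteration $t$ on $\mathcal A_t$, and zero otherwise.

Apply the maximal Azuma inequality to each block. With probability at least $1-de^{-4\ell}$, for all $b$ and all $t\le T$,
$$\beta\sum_{t'\le t}Z_{t',b}\le CrS\epsilon_2+CrK\epsilon_1\beta\sqrt{T\ell}\le C\sqrt\gamma\,r^2 .$$
Here we used $\beta\sqrt T\le\sqrt S$, the bounds (7), and $\ell^{-1/2}=4r$.

The remaining terms of (10) sum to at most $C\gamma r^2$. The initial state has $\|y_{1,b}\|_2^2\le r^2/4$. So, for small $\gamma$, the states remain centered as long as $\mathcal E$ keeps occurring. Thus
$$\mathbb P(\mathcal A_{T+1}^c)\le(T+d)e^{-4\ell}\le e^{-2\ell}\le\delta/2 .\tag{11}$$

By (9), the process $(1-\frac\beta{18KL})^{-t}\,V(\Sigma_{t+1})\mathbf 1_{\mathcal A_{t+1}}$ is a non-negative supermartingale. With probability at least $1-\delta/2$, it never exceeds $2V(\Sigma_1)/\delta$. Finally, Lemma 1 gives $V(\Sigma_1)\le\Delta$, and $f(\mu_{t+1})-f^*\le3V(\Sigma_{t+1})$ on $\mathcal A_{t+1}$. ∎

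## C Proof of Corollary 1

Take $T=\lceil18KL\beta^{-1}\log(6/(\epsilon\delta))\rceil$ and the smallest admissible $N$. Then $NT=\tilde O(K^2S^2/\beta)$ and $K^2/\beta=O(k+K^2)$. This proves the first bound.

For the second, use $M=\lceil\log_4(6/(\epsilon\delta))\rceil$ stages of length $T=\lceil54KL/\beta\rceil$. Choose the parameters of Theorem 3 for a single stage, with $\delta/M$ in place of $\delta$.

Multiplying $\Sigma$ by $4$ halves $y$, so a centered final state satisfies the initial condition of the next stage. By concavity, $V(4\Sigma)\le4V(\Sigma)$. By (9), each stage multiplies the expectation of $V$, restricted to successful runs, by at most $4e^{-3}<\frac14$. By (11), all stages succeed with probability at least $1-\delta/2$. Markov's inequality and Lemma 1 finish the proof. The table follows from Theorem 2. ∎

## D Proof of Theorem 4

Since $\sum_iw_i=0$ and $\sum_iw_i^2=N$,
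$$\operatorname{tr}\hat H\le U:=\Big(\frac1N\sum_i(\|z_i\|_2^2-d)^2\Big)^{1/2},\qquad\mathbb EU\le\sqrt{2d}.$$
Let $Z=[z_1,\dots,z_N]$, and let $\mathcal G$ be the event that its least singular value is at least $\sqrt d/2$. The bound $\mathbb P(s_{\min}(Z)\le\sqrt d-\sqrt N-t)\le e^{-t^2/2}$ of [19] gives $\mathbb P(\mathcal G)\ge1-e^{-d/32}\ge\frac12$. On $\mathcal G$,
$$\beta\|\hat H\|_F=\frac\beta N\|Z\operatorname{diag}(w)Z^\top\|_F\ge\frac{\beta d}{4\sqrt N}.$$

Apply $x-\log(1+x)\ge x^2/(2+2|x|)$ to the eigenvalues of $\beta\hat H$. The function $x^2/(2+2x)$ increases for $x\ge0$, and $\beta d/(4\sqrt N)\le\frac14$. Therefore
$$-\log\det(I+\beta\hat H)\ge-\beta U+\frac{\beta^2\|\hat H\|_F^2}{2+2\beta\|\hat H\|_F}\ge-\beta U+\frac{\beta^2d^2}{40N}\mathbf 1_{\mathcal G}=:\chi_t .$$
The left side is the change in $\log\det\Sigma_t$. Taking expectations gives the first bound on $\mathbb E\chi_t$, and minimizing it over $\beta$ gives the second. ∎

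## E Proof of Theorem 5

Fix the current state and a coordinate $j$. By reflection, assume that $y=\mu_j/\sigma_j\ge0$. In this section, put
$$m=\sqrt2\,y,\qquad e=(\alpha_i\sigma_i)_{i\le d},\qquad R=\beta^{-1/4},\qquad s=\operatorname{sign}(F_1-F_2),$$
$$a=(z_{1j}-z_{2j})/\sqrt2,\qquad b=(z_{1j}+z_{2j})/\sqrt2 .$$
The variables $a$ and $b$ are independent standard Gaussians, and the coordinate is updated exactly when $|a|,|b|\le R$. On that event, let
$$X=\beta\hat H_{jj}=\beta sab,\qquad U=\beta\hat v_j=\beta sa/\sqrt2 .$$
Otherwise let $X=U=0$. For small $\beta$, we have $|X|,|U|\le\sqrt\beta$ and $\mathbb EX^2\ge0.9\beta^2$.

**Lemma 4.** *We have $\mathbb EX\ge0$ and $\mathbb EU\ge0$. Moreover, there is a number $\psi\ge c\,e_j/\|e\|_2$ with the following properties.*

- *If $m\ge2$, then $\mathbb EU\ge c\beta\psi$ and $\mathbb EX\le C\beta\psi\exp(-m^2/10)$.*
- *If $m\le m_0\le R-2$, then $\mathbb EX\ge c(m_0)\beta\psi$, where $c(m_0)>0$ depends only on $m_0$.*

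*Proof.* We can write
$$F_1-F_2=\sqrt2\,e_j\operatorname{sign}\big(a(m+b)\big)\min(|a|,|m+b|)+Y-Y',$$
where $Y$ and $Y'$ are the i.i.d. contributions of the other coordinates. Let $\Psi(t)=\mathbb P(|Y-Y'|<\sqrt2e_jt)$ and $\psi=\Psi(1)$.

We need a weak form of an inequality of Alon and Yuster [20]. Partition $\mathbb R$ into intervals of length $\sqrt2e_j$, and let $\pi_i$ be their probabilities under the law of $Y$. Then
$$\Psi(t)\le\sum_{|i-i'|\le\lceil t\rceil}\pi_i\pi_{i'}\le(2t+3)\sum_i\pi_i^2\le(2t+3)\psi .$$
Since $\operatorname{Var}Y\le\|e\|_2^2$, Chebyshev's inequality gives $\Psi(\sqrt2\|e\|_2/e_j)\ge\frac12$. Hence $\psi\ge c\,e_j/\|e\|_2$.

Define
$$h(t)=\operatorname{sign}(t)\,\mathbb E\big[\,|a|\,\Psi(\min(|a|,|t|));\,|a|\le R\,\big].$$
This function is odd and non-decreasing. It satisfies $h(1)\ge c\psi$ and $|h|\le C\psi$. Averaging $s$ over the symmetric variable $Y-Y'$ gives
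$$\mathbb EX=\beta\,\mathbb E\big[b\,(h(m+b)-h(m-b));\,0<b\le R\big],$$
$$\mathbb EU=\tfrac{\beta}{\sqrt2}\,\mathbb E\big[h(m+b)+h(m-b);\,0<b\le R\big].$$
Both integrands are non-negative. The lower bound on $\mathbb EU$ comes from $0<b<1$. The lower bound on $\mathbb EX$ comes from $m+1<b<m+2$.

For the upper bound, if $b\le m/2$ then
$$h(m+b)-h(m-b)\le\psi\,\mathbb E\big[|a|(2|a|+3);\,|a|>m/2\big].$$
If $b>m/2$, use $|h|\le C\psi$. Gaussian tail bounds finish the proof. ∎

*Proof of (a).* For a constant $A\ge2$ chosen below, let $\Phi_j=e_j(A+y^2)^{3/4}$. Then $\Phi_j\ge\alpha_j|\mu_j|$. By (4), the next value $\Phi_j^+$ satisfies
$$\frac{\Phi_j^+}{\Phi_j}=(1+X)^{-1/2}\left(1+\frac{y^2X-2yU+U^2/(1+X)}{A+y^2}\right)^{3/4}.$$
Expand this ratio in $(X,U)$. Near the origin, its derivatives up to order three are bounded uniformly in $y$.

The linear term has expectation
$$\Big(\frac{3y^2}{4(A+y^2)}-\frac12\Big)\mathbb EX-\frac{3y}{2(A+y^2)}\,\mathbb EU .$$
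For $y^2\ge A$, this is at most $\frac14\mathbb EX-\frac3{4y}\mathbb EU$. For $y^2\le A$, it is at most $-\frac18\mathbb EX$. Choose $A$ large and then $c_0$ small. By Lemma 4, the expectation is at most $-c\beta\psi/(1+y)$ in both cases.

As $y\to\infty$, the quadratic term tends to $-\frac3{32}X^2$, which is the quadratic term of $(1+X)^{1/4}$. The remainder has expectation $O(\beta^3)$. So there is an absolute constant $y_0$ such that these two terms together have expectation at most $-\beta^2/16+C\beta^2\mathbf 1_{y\le y_0}$.

We have $\Phi_j\ge c\,e_j(1+y)$ for all $y$, and $\Phi_j\le Ce_j$ for $y\le y_0$. It follows that
$$\mathbb E\Phi_j^+\le\Big(1-\frac{\beta^2}{16}\Big)\Phi_j-c\beta\frac{e_j^2}{\|e\|_2}+C\beta^2e_j .$$
Summed over $j$, the last two terms give at most $(-c+C\beta\sqrt d)\,\beta\|e\|_2\le0$. Iterating proves (a). ∎

*Proof of (b).* The explicit update is $\sigma_j^+=\sigma_j\sqrt{1-X}$ and $\mu_j^+=\mu_j-\sigma_jU$. We have $\sqrt{1-X}\le1-X/2-X^2/16$ and $\mathbb EX\ge0$. Hence $\mathbb E\sigma_j^+\le(1-\beta^2/32)\sigma_j$. Since $\mathbb E|U|\le\beta$, for every $t_0\ge0$,
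$$\mathbb E\sum_{t>t_0}|\mu_{t+1,j}-\mu_{t,j}|\le\frac{32\sigma_{1,j}}{\beta}\Big(1-\frac{\beta^2}{32}\Big)^{t_0}.\tag{12}$$
This proves the first claim.

For the second, compare with a reference run on $f(x)=|x_1|$ that uses the same Gaussian samples. In the reference run, the pairs $(sa,b)$ of coordinate $2$ are i.i.d. standard Gaussian. So $\mathbb EX=0$, and (12) holds for that coordinate as well.

Condition on the first iteration that updates coordinate $2$. The reference limit of this coordinate has the form
$$\mu_{1,2}+\sigma_{1,2}\big(-U+\sqrt{1-X}\,Z\big),$$
where $Z$ is independent of $(U,X)$, and $(U,X)$ has a joint density. The reference limit is therefore nonzero almost surely.

For fixed $t_0$, the two runs make the same first $t_0$ comparisons with probability tending to $1$ as $\alpha_1\to\infty$. The bound (12) is uniform in $\alpha_1$. Hence the limit of coordinate $2$ converges in probability to the reference limit, and the probability that it equals zero tends to zero. ∎
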